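# Multiple-play Stochastic Bandits with General Arm Capacity Sharing: A Dichotomy That Singles Out Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiple-play bandit with shareable arms needs a mechanism that decides which plays are served when an arm is overloaded. For weighted plays, stochastic capacities and movement costs, Xie et al. (2025) gave a polynomial-time no-regret algorithm under the priority mechanism, which serves the largest weights first. This paper proves a converse: among regular mechanisms, priority is the only one that admits such an algorithm, unless NP = RP. Regular mechanisms include all those that never waste capacity, as well as the collision model. A deviation from priority on a single set of plays, with any positive probability, forces linear regret at every polynomial horizon. For equal sharing, proportional sharing, collisions and tiered service, we determine the loss exactly. When weights are unrestricted, the largest fraction of the optimal utility that an efficient learner can guarantee is $1-1/e$. The obstacle is purely computational, since every mechanism admits $\widetilde O(\sqrt T)$ regret given unlimited time. The main step turns a minimal violation of priority into an arm that behaves as a two-state switch on at least three plays.

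## 1 Introduction

In the multiple-play multi-armed bandit (MP-MAB) of Anantharam et al. (1987), a decision maker assigns several plays to arms in each round. Recent variants let plays share an arm, in order to model tasks that share an edge server or an LLM instance. Each variant must say what happens under overload. The usual answers are collisions (Rosenski et al. 2016), equal sharing (Xu et al. 2023) and proportional sharing (Xu et al. 2024).

Xie et al. (2025) asked how the sharing mechanism interacts with learning. Their model, MSB-PRS, has weighted plays, stochastic capacities and movement costs, and it serves the heaviest plays first. They reduced the search for the best allocation to bipartite matching, and built an efficient UCB algorithm on this reduction.

A dispatcher often cannot choose the mechanism. A server may run a weighted lottery, serve requests in order of arrival, or occasionally promote a light task to prevent starvation. Membership tiers may also disagree with the values of the tasks. This raises a question about the whole model family: *which sharing mechanisms can be learned efficiently?*

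We answer it in MSB-GRS (Multiple-play Stochastic Bandits with General Resource Sharing), which is MSB-PRS with an arbitrary mechanism. The challenge is that a hardness proof cannot design the mechanism to suit itself. The mechanism is given, and it may agree with priority everywhere except on one set of plays.

### 1.1 Contributions

**A dichotomy for sharing mechanisms.** Every regular mechanism other than priority makes the optimal utility NP-hard to approximate within some constant factor. Efficient learners then suffer linear regret at every polynomial horizon, even if they are told all parameters (Theorem 1). An example shows that regularity cannot be dropped.

**The exact limit for standard mechanisms.** Consider any mechanism under which competitors never help a play and a crowd of light plays can displace a much heavier one. No efficient learner guarantees more than a $1-1/e$ fraction of the optimum (Theorem 2). This includes lotteries with odds proportional to $(\text{weight})^\tau$ for every fixed $\tau$, although these lotteries converge to priority as $\tau\to\infty$.

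**Matching algorithms.** We adapt known rounding and UCB techniques to attain the fraction $1-1/e$ with $\widetilde O(\sqrt T)$ additive regret. With exhaustive search, the same learner attains the full optimum under every mechanism (Theorem 3).

## 2 Related Work

Chen and Xie (2022) studied stochastic capacities with homogeneous plays, and Wang et al. (2022) studied unknown deterministic capacities. Xu et al. (2023, 2024) studied selfish players under equal and proportional sharing. Xie et al. (2025) is the closest work, and it supplies the tractable side of our dichotomy. Arroues-Paykin et al. (2026) approximate optimal policies when players have different activation probabilities. Each of these papers fixes one mechanism. We know of no earlier classification over mechanisms.

The offline problem is a form of welfare maximization. That problem is tractable for gross substitutes valuations (Nisan and Segal 2006), and hard to approximate beyond $1-1/e$ for coverage valuations (Khot et al. 2008). Blumrosen and Dobzinski (2006) and Meyers and Schulz (2012) studied its complexity in congestion games. Roughgarden et al. (2017) studied valuations close to gross substitutes. The lower bounds in these works choose hard valuations from a class, whereas ours hold separately for each fixed mechanism.

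Several ideas in our proofs come from this literature. A forced choice between one item and two others is a known obstruction to gross substitutes (Gul and Stacchetti 1999; Reijnierse et al. 2002). Constraints that tie three variables together are the known source of hardness in general factor and bounded-occurrence problems (Cornuéjols 1988; Feder 2001). Our contribution is that stochastic capacity extracts such a constraint from every regular mechanism except priority.

Theorem 2 combines the cyclic-shift reduction of Kapralov et al. (2013) with a new multi-scale arm. Our oracle follows Dobzinski and Schapira (2006) and Fleischer et al. (2006). Our learner follows Chen et al. (2013), Wang and Chen (2017), and Xie et al. (2025).

## 3 MSB-GRS Model

### 3.1 Model Setting

There are $M$ arms, $K$ plays and $T$ rounds. We write $[N]=\{1,\dots,N\}$.

**Arm model.** In each round, arm $m$ has a random integer capacity $D_m\ge1$. Each unit of capacity carries a $\sigma$-subgaussian reward with mean $\mu_m\in(0,\mu_{\max}]$. All draws are independent, and their distributions are fixed and unknown. The constants $\sigma$ and $\mu_{\max}$ are known.

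**Play model.** There is a set $\Theta$ of types, and each type has a positive rational weight. A type may also record a tier or an arrival slot. Play $k$ has a known type, the corresponding weight $\alpha_k$, and known movement costs $c_{k,m}\in\mathbb Q_{\ge0}\cup\{\infty\}$. Arm $m$ is *available* to play $k$ if $c_{k,m}<\infty$. We write $\alpha(S)=\sum_{k\in S}\alpha_k$, and use the same notation for sums of prices.

**Capacity sharing model.** All arms use one known mechanism.

**Definition 1.** A *mechanism* $\Pi$ maps each finite set $S$ of plays and each capacity $d\ge1$ to a random set of at most $d$ served plays in $S$. It serves all of $S$ when $|S|\le d$. Its probabilities are rational and invariant under type-preserving relabelings of the plays.

Let $q_k(S,d)$ be the probability that play $k$ is served. Let $\mathrm{top}_d(S)$ be the sum of the $\min\{d,|S|\}$ largest weights in $S$. The expected served weight and the *deficit* are
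$$
g_d(S)=\sum_{k\in S}\alpha_kq_k(S,d),\qquad h_d(S)=\mathrm{top}_d(S)-g_d(S)\ge0 .
$$
We say that $\Pi$ *is priority* if all deficits vanish. Up to tie-breaking, this is the mechanism of MSB-PRS. Other examples are:

- **Collision:** nobody is served when $|S|>d$.
- **Equal sharing:** a uniformly random $d$-subset is served.
- **Proportional sharing:** $d$ plays are drawn without replacement, with odds given by a positive rational function of the type, such as $\alpha_k^\tau$ for an integer $\tau$.
- **Tiered service:** plays are served in order of tier, and in uniformly random order within a tier. Using arrival slots as tiers gives first-come-first-served.

A mechanism *wastes capacity* on $(S,d)$ if it serves fewer than $\min\{d,|S|\}$ plays with positive probability.

**Definition 2.** A mechanism is *regular* if, whenever it wastes capacity on $n$ plays of a single type, it also does so on $n+1$ plays of that type at the same capacity.

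Every mechanism that never wastes capacity is regular, and so is collision.

**Rewards and feedback.** A served play $k$ earns $\alpha_k$ times the reward of its unit. The decision maker observes these earnings and the capacity of each arm that received a play.

### 3.2 Problem Formulation

An action profile is a vector $\boldsymbol a\in\{0,1,\dots,M\}^K$, where $a_k=0$ leaves play $k$ idle at no cost. Our lower bounds also hold if idling is forbidden, as in MSB-PRS. With $S_m=\{k:a_k=m\}$, the utility is
$$
U(\boldsymbol a)=\sum_{m\in[M]}U_m(S_m),\qquad U_m(S)=\mu_m\,\mathbb E[g_{D_m}(S)]-\sum_{k\in S}c_{k,m}.
$$
Let $U^*=\max_{\boldsymbol a}U(\boldsymbol a)$. For $\beta\in[0,1]$, define
$$
\mathrm{Reg}^\beta_T=\beta TU^*-\mathbb E\sum_{t=1}^TU(\boldsymbol a^{(t)}),\qquad \mathrm{Reg}_T=\mathrm{Reg}^1_T .
$$

A learner is *efficient* if its running time is polynomial in $T$ and the size of its input. It *attains ratio $\beta$* on a finite type set $\Theta_0$ if there is a constant $C$ such that
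$$
\mathrm{Reg}^\beta_T\le C(KM)^CT^{1-1/C}
$$
for all $T$ and all instances with types in $\Theta_0$. The *efficient ratio* of a mechanism is
$$
\beta^*(\Pi)=\inf_{\text{finite }\Theta_0\subseteq\Theta}\ \sup\{\beta:\text{some efficient learner attains ratio }\beta\text{ on }\Theta_0\}.
$$

## 4 Fundamental Learning Limits

### 4.1 The Dichotomy

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\Pi$ be regular. Then $\beta^*(\Pi)=1$ if and only if $\Pi$ is priority.*

*If $\Pi$ is not priority, there is an $\varepsilon>0$ with the following property. For every efficient learner and every horizon $T$ given by a polynomial in $KM$, infinitely many instances satisfy*
$$
\mathrm{Reg}_T\ge\varepsilon\,TU^*>0 .
$$
*This holds even if the learner is told all parameters, all costs lie in $\{0,\infty\}$, and each play has at most three available arms.*

The proof looks for an arm that, at suitable prices, has exactly two best sets of plays, with the two sets differing in at least three plays.

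**Definition 3.** A *switch* consists of:

- an arm with rational parameters, bounded capacity and value function $F(A)=\mu\,\mathbb E[g_D(A)]$;
- disjoint sets $B$ of *base plays* and $Z$ of *ports*, with $|Z|\ge3$, and a partition $Z=Z_0\cup Z_1$ in which one part may be empty;
- a rational margin $\gamma>0$ and rational prices $p_k>\gamma$ for $k\in Z$.

The net value $F(A)-p(A\cap Z)$ must take a common value $\nu$ at $A=B\cup Z_0$ and at $A=B\cup Z_1$. It must be at most $\nu-\gamma$ at every other $A\subseteq B\cup Z$.

**Example.** Take equal sharing, no base plays, and ports $x,y,z$ with weights $3,1,1$ and prices $7,\frac32,\frac32$. Let $\mu=3$. Let the capacity be $1$ with probability $\frac13$, and $2$ otherwise.

| $A$ | $\emptyset$ | $\{y\}$ | $\{x\}$ | $\{y,z\}$ | $\{x,y\}$ | $\{x,y,z\}$ |
|---|---|---|---|---|---|---|
| $F(A)$ | $0$ | $3$ | $9$ | $5$ | $10$ | $25/3$ |
| net value | $0$ | $3/2$ | $\mathbf 2$ | $\mathbf 2$ | $3/2$ | $-5/3$ |

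The arm wants either $\{x\}$ or $\{y,z\}$. Under priority, the mixed set $\{x,y\}$ would have net value $5/2$ and would beat both.

**Lemma 1.** *Every regular mechanism that is not priority has a switch.*

The idea is to take a minimal set with a positive deficit and duplicate its lightest play. Minimality determines $g_d$ on all the relevant subsets of the enlarged set, except the full set. A second capacity value then penalizes the full set, however the mechanism treats it.

Call a family of instances *simple* if its costs lie in $\{0,\infty\}$, its rewards are deterministic, and its types and arms come from fixed finite lists with rational parameters and bounded capacities. The family has *gap $\rho$* if, given an instance and $V>0$, it is NP-hard to distinguish $U^*\ge V$ from $U^*\le\rho V$.

**Lemma 2.** *There is an absolute constant $\varepsilon_0>0$ such that any switch yields a simple family, with at most three available arms per play, that has gap*
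$$
1-\frac{\varepsilon_0\gamma}{9\,(3\nu+3p(Z)+2|Z|\gamma)} .
$$

**Lemma 3.** *Assume $\mathrm{NP}\neq\mathrm{RP}$. Suppose a simple family has gap $\rho$, and let $\rho<\rho'<1$. For every efficient learner and every horizon $T$ given by a polynomial in $KM$, infinitely many instances of the family satisfy $\mathrm{Reg}_T\ge(1-\rho')TU^*>0$, even if the learner is told all parameters. Moreover, $\beta^*(\Pi)\le\rho$.*

### 4.2 The Limit for Standard Mechanisms

**Definition 4.** A mechanism is *monotone* if $q_k(S',d)\ge q_k(S,d)$ whenever $k\in S'\subseteq S$.

Type $\theta'$ *crowds out* type $\theta$ if, at each fixed capacity, the service probability of one play of type $\theta$ competing with $n$ plays of type $\theta'$ tends to $0$ as $n\to\infty$.

A mechanism is *crowdable* if for all $r\in\mathbb N$ and $\eta>0$ there are types $\theta_1,\dots,\theta_r$, with weights $a_1,\dots,a_r$, such that $a_{j+1}\le\eta a_j$ and $\theta_j$ crowds out $\theta_i$ for all $i<j$.

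**Lemma 4.** *Collision, equal sharing, proportional sharing and tiered service are monotone. The first three are crowdable if the ratios between weights are unbounded. Tiered service is crowdable if, in addition, every combination of a tier and a weight is a type.*

**Theorem 2.** *Let $\Pi$ be monotone and crowdable. For every $\varepsilon\in(0,1/e)$, there is a simple family with gap $1-1/e+\varepsilon$ in which all arms have the same reward and capacity distributions. Hence $\beta^*(\Pi)\le1-1/e$ unless $\mathrm{NP}=\mathrm{RP}$.*

The proof gives each arm $r$ widely separated capacity levels, one for each type. Filling a large level with light plays destroys the value of all smaller levels. Each arm must therefore commit to one type, and these commitments encode a covering problem.

## 5 Efficient Learning Algorithms

### 5.1 Efficient Computation Oracle

A *$\beta$-oracle* receives nonnegative means, capacity distributions and possibly negative costs. It returns a random profile with $\mathbb E[U(\boldsymbol a)]\ge\beta U^*$. Exhaustive search is a $1$-oracle for every mechanism.

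Define the utility of play $k$ within a set $S$ on arm $m$ by
$$
u_{k,m}(S)=\alpha_k\mu_m\,\mathbb E[q_k(S,D_m)]-c_{k,m}.
$$

**Algorithm 1: `GRS-Round`**

1. Maximize $\sum_{m,S}x_{m,S}U_m(S)$ over $x\ge0$, where $S$ ranges over the sets of plays to which arm $m$ is available. The constraints are $\sum_Sx_{m,S}\le1$ for each $m$, and $\sum_m\sum_{S\ni k}x_{m,S}\le1$ for each $k$.
2. Independently for each $m$, draw $\widetilde S_m=S$ with probability $x_{m,S}$. Use the empty set with the remaining probability.
3. Assign each play $k$ to an arm maximizing $u_{k,m}(\widetilde S_m)$ among those with $k\in\widetilde S_m$. Leave it idle if no such arm gives a positive value.

**Lemma 5.** *(a) Priority has a polynomial-time $1$-oracle (Xie et al. 2025).*

*(b) Let $\Pi$ be monotone, with service probabilities computable in polynomial time on each finite type set. Then `GRS-Round` is a $(1-1/e)$-oracle that runs in polynomial time on each finite type set. For collision and equal sharing, it runs in polynomial time for any number of types.*

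### 5.2 Efficient Learning Algorithm

**UCB based algorithm.** Suppose the plays have $r$ distinct types. Put
$$
W=\alpha([K]),\qquad Q=\min\{2^K,(K+1)^r\},\qquad \Lambda=\ln(4MQT^2).
$$

At the start of a round, let $n_m$ count the earlier rounds in which arm $m$ received a play. Let $\widehat g_m(S)$ be the average of $g_d(S)$ over the capacities $d$ observed in those rounds.

Let $\widetilde n_m$ count the earlier rounds in which arm $m$ served a play. Record one unit reward from each of them, that of the served play with the smallest index. Let $\widehat\mu_m$ be the average of these rewards.

Define
$$
\lambda_m=\min\Big\{1,\sqrt{\tfrac{\Lambda}{2n_m}}\Big\},\qquad \epsilon_m=\sigma\sqrt{\tfrac{2\Lambda}{\widetilde n_m}},
$$
and let $\bar\mu_m$ be $\widehat\mu_m+\epsilon_m$ clipped to $[0,\mu_{\max}]$. If $n_m=0$, use $\lambda_m=1$ and $\widehat g_m=g_1$. If $\widetilde n_m=0$, use $\epsilon_m=\infty$ and $\bar\mu_m=\mu_{\max}$. The index is
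$$
\mathrm{UCB}(\boldsymbol a)=\sum_{m\in[M]}\Big[\bar\mu_m\widehat g_m(S_m)-\sum_{k\in S_m}\big(c_{k,m}-\mu_{\max}\lambda_m\alpha_k\big)\Big].
$$
This is the utility of another instance with the same mechanism, so the oracle applies to it. As usual, we ignore the rounding of real numbers to polynomially many bits.

**Algorithm 2: `GRS-UCB`.** In each round, apply a $\beta$-oracle to the current index, play the returned profile, and update the estimates.

**Regret upper bound.**

**Theorem 3.** *For every mechanism and every $\beta$-oracle, `GRS-UCB` satisfies*
$$
\mathrm{Reg}^\beta_T\le3(2\sigma+\mu_{\max})\,W\sqrt{MT\Lambda}+3(M+1)\mu_{\max}W .
$$

For a fixed set of types this is $\widetilde O(K\sqrt{MT})$, the order that Xie et al. (2025) obtained for priority. Thus every mechanism has this sample efficiency, although among regular mechanisms only priority has it in polynomial time with $\beta=1$.

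**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Every monotone crowdable mechanism with service probabilities computable as in Lemma 5(b) has $\beta^*(\Pi)=1-1/e$. This includes the four mechanisms of Lemma 4, under the conditions stated there.*

### 5.3 Discussion on Tightness

**Regularity cannot be dropped.** Take one type of weight $1$. Let the mechanism waste no capacity, except that it serves nobody when $d=1$ and the number of plays is even. An arm with $n$ plays has expected reward
$$
\mu_m\mathbb P[D_m=1]\,(n\bmod2)+\sum_{j\le n}\mu_m\mathbb P[D_m\ge\max\{j,2\}].
$$
Give each arm $2K$ slot vertices and one extra vertex, with the following edges:

- play $k$ is joined to slot $j$ with weight $\mu_m\mathbb P[D_m\ge\max\{j,2\}]-c_{k,m}$;
- the slots of the arm are joined to one another with weight $0$;
- each slot is joined to the extra vertex with weight $\mu_m\mathbb P[D_m=1]$.

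A matching that covers all slots uses the extra vertex exactly when the arm has an odd number of plays. Since the slot rewards are nonincreasing in $j$, the heaviest such matching gives an optimal profile. It can be found in polynomial time (Edmonds 1965). The rewards of this mechanism need not be submodular, so a failure of gross substitutes alone would not prove Theorem 1.

**All three features of MSB-PRS matter.** Consider a mechanism that never wastes capacity and has efficiently computable probabilities. Removing any one feature makes the offline problem easy.

- With equal weights, the mechanism is priority.
- With deterministic capacities, it is optimal to idle surplus plays, which leaves a bipartite matching problem.
- With zero costs and a fixed number $r$ of types, dynamic programming over the $(K+1)^r$ count vectors finds an optimal profile.

**Small deviations have proportional cost.** Take weights $3$ and $1$. Suppose each arm uses equal sharing with probability $\delta\in(0,1]$ and priority otherwise. The proof of Lemma 1 gives $\gamma=\delta/2$, $\nu=1+\delta$ and $p(Z)=2+8\delta$, so Lemma 2 gives gap $1-\varepsilon_0\delta/702$. Conversely, for costs in $\{0,\infty\}$, the profile that is optimal under priority earns at least $(1-\delta)U^*$. The unavoidable relative loss on these instances is therefore $\Theta(\delta)$.

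## 6 Conclusion

Unless NP = RP, priority is the only regular sharing mechanism with an efficient no-regret learner. The standard alternatives all have efficient ratio exactly $1-1/e$ when weights are unrestricted. We have not determined the exact ratio when the weights lie in a fixed bounded range, nor classified the irregular mechanisms.

## References

- Anantharam, V.; Varaiya, P.; Walrand, J. 1987. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control* 32(11).
- Arroues-Paykin, S.; Boursier, E.; Perchet, V. 2026. Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514.
- Blumrosen, L.; Dobzinski, S. 2006. Welfare maximization in congestion games. *EC*.
- Chen, J.; Xie, H. 2022. An online learning approach to sequential user-centric selection problems. *AAAI*.
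- Chen, W.; Wang, Y.; Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- Cornuéjols, G. 1988. General factors of graphs. *J. Combinatorial Theory B* 45.
- Dobzinski, S.; Schapira, M. 2006. An improved approximation algorithm for combinatorial auctions with submodular bidders. *SODA*.
- Edmonds, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B.
- Feder, T. 2001. Fanout limitations on constraint systems. *Theoretical Computer Science* 255.
- Feige, U. 1998. A threshold of ln n for approximating set cover. *J. ACM* 45(4).
- Fleischer, L.; Goemans, M.; Mirrokni, V.; Sviridenko, M. 2006. Tight approximation algorithms for maximum general assignment problems. *SODA*.
- Grötschel, M.; Lovász, L.; Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Gul, F.; Stacchetti, E. 1999. Walrasian equilibrium with gross substitutes. *J. Economic Theory* 87.
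- Kapralov, M.; Post, I.; Vondrák, J. 2013. Online submodular welfare maximization: Greedy is optimal. *SODA*. arXiv:1204.1025.
- Khot, S.; Lipton, R.; Markakis, E.; Mehta, A. 2008. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* 52.
- Meyers, C.; Schulz, A. 2012. The complexity of welfare maximization in congestion games. *Networks* 59(2).
- Nisan, N.; Segal, I. 2006. The communication requirements of efficient allocations and supporting prices. *J. Economic Theory* 129.
- Petrank, E. 1994. The hardness of approximation: Gap location. *Computational Complexity* 4.
- Reijnierse, H.; van Gellekom, A.; Potters, J. 2002. Verifying gross substitutability. *Economic Theory* 20.
- Rosenski, J.; Shamir, O.; Szlak, L. 2016. Multi-player bandits: A musical chairs approach. *ICML*.
- Roughgarden, T.; Talgam-Cohen, I.; Vondrák, J. 2017. When are welfare guarantees robust? *APPROX*. arXiv:1608.02402.
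- Wang, Q.; Chen, W. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.
- Wang, X.; Xie, H.; Lui, J. C. S. 2022. Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*.
- Xie, H.; Gu, H.; Huang, Y.; Tan, T.; Lian, D. 2025. Multiple-play stochastic bandits with prioritized arm capacity sharing. arXiv:2512.21626.
- Xu, R.; Wang, H.; Zhang, X.; Li, B.; Cui, P. 2023. Competing for shareable arms in multi-player multi-armed bandits. *ICML*.
- Xu, R.; Wang, H.; Zhang, X.; Li, B.; Cui, P. 2024. PPA-Game: Characterizing and learning competitive dynamics among online content creators. arXiv:2403.15524.

## Appendix

Any finite sum $\sum_j\omega_jg_{d_j}$ with positive coefficients is the value function of an arm: take $\mu=\sum_j\omega_j$ and capacity $d_j$ with probability $\omega_j/\mu$. In a simple family, all means can be scaled by a common rational factor without changing the gap. We therefore ignore the bound $\mu_{\max}$ in the reductions.

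### A.1 Proof of Lemma 1

**Case 1: no set of plays of a single type has a positive deficit.** This case covers every mechanism that never wastes capacity.

*Step I: a minimal violation.* Some set has a positive deficit. Number its types $1,\dots,r$ in order of nondecreasing weight. For a set $S$ of plays of these types, let $\Phi(S)$ be the sum of their type numbers. Choose $(S,d)$ with $h:=h_d(S)>0$ and with $\Phi(S)$ as small as possible.

The set $S$ contains at least two types. Let $x\in S$ have the highest type number and let $y\in S$ have the lowest. Let $z$ be a new play of the same type as $y$. Put
$$
n=|S|,\quad B=S\setminus\{x,y\},\quad Z=\{x,y,z\},\quad Z_1=\{x\},\quad Z_0=\{y,z\}.
$$
Since $h>0$, we have $d\le n-1=|B|+1$.

Let $t_0=\mathrm{top}_d(B\cup\{y\})$ and $t_1=\mathrm{top}_d(B\cup\{x\})\ge t_0$. Adding a lightest play to a set of at least $d$ plays does not change $\mathrm{top}_d$. Hence, for $X\subseteq Z$,
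$$
\mathrm{top}_d(B\cup X)\ \begin{cases}=t_1&\text{if }x\in X,\\ =t_0&\text{if }\emptyset\ne X\subseteq\{y,z\},\\ \le t_0&\text{if }X=\emptyset.\end{cases}\tag{1}
$$
If $X=\{x\}$ or $X\subseteq\{y,z\}$, then $\Phi(B\cup X)<\Phi(S)$, so $h_d(B\cup X)=0$. If $X=\{x,y\}$ or $X=\{x,z\}$, then $h_d(B\cup X)=h$.

*Step II: the arm and the prices.* Set $\omega=2h/\alpha_y$ and $F=g_d+\omega g_n$. Set $p_k=\omega\alpha_k+\widetilde p_k$ for $k\in Z$, where
$$
\widetilde p_x=t_1-t_0-h,\qquad \widetilde p_y=\widetilde p_z=-h/2 .
$$
Then $p_x\ge h$ and $p_y=p_z=3h/2$. For $A\subseteq B\cup Z$ and $X=A\cap Z$, the net value is
$$
F(A)-p(X)=\big[g_d(A)-\widetilde p(X)\big]+\omega\big[g_n(A)-\alpha(X)\big].\tag{2}
$$
Put $\nu=t_0+h+\omega\alpha(B)$.

*Step III: verification.* First suppose that $B\subseteq A$ and $X\ne Z$. Then $|A|\le n$, so the second bracket in (2) equals $\alpha(B)$. Step I gives the first bracket:

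| $X$ | $\emptyset$ | $\{y\}$ or $\{z\}$ | $\{x\}$ | $\{y,z\}$ | $\{x,y\}$ or $\{x,z\}$ |
|---|---|---|---|---|---|
| $g_d(A)-\widetilde p(X)$ | $\le t_0$ | $t_0+h/2$ | $t_0+h$ | $t_0+h$ | $t_0+h/2$ |

So the net value is $\nu$ at $X=Z_0$ and $X=Z_1$, and at most $\nu-h/2$ otherwise.

Now suppose that $B\not\subseteq A$ or $A=B\cup Z$. In the first case a base play is missing. In the second case $|A|=n+1$, so some play is unserved at capacity $n$. Either way, the second bracket is at most $\alpha(B)-\alpha_y$. By (1), the first bracket is at most
$$
\mathrm{top}_d(B\cup X)-\widetilde p(X)\le t_0+2h .
$$
Since $\omega\alpha_y=2h$, the net value is at most $\nu-h$. We have a switch with margin $\gamma=h/2$.

**Case 2: some set of plays of a single type has a positive deficit at some capacity $d$.** Let $a$ be the weight of this type, and let $G(j)$ be the value of $g_d$ on $j$ such plays. Let $b+1$ be the smallest number of such plays with a positive deficit at capacity $d$. Then $b\ge d$ and $G(b)=ad$. By regularity,
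$$
s_i:=\frac{ad-G(b+i)}{i}\in\Big(0,\frac{ad}{i}\Big]\qquad\text{for all }i\ge1 .
$$
As $s_i\to0$, there is a least $\ell$ with $s_\ell<\min\{s_1,s_2\}$. It satisfies $\ell\ge3$ and
$$
\gamma:=\min_{1\le i<\ell}(s_i-s_\ell)\in(0,ad).
$$

Take $b$ base plays and $\ell$ ports, all of this type, with $Z_0=\emptyset$ and $Z_1=Z$. Set $F=g_d+2d\,g_{b+\ell}$. Give each port the price $2ad-s_\ell$, which exceeds $\gamma$. The net value of $A$ is
$$
g_d(A)+2ad\,|A\cap B|+s_\ell\,|A\cap Z| .
$$
Put $\nu=ad+2adb$, the net value of $B$. If $A$ consists of $B$ and $i\ge1$ ports, its net value is $\nu-i(s_i-s_\ell)$. This equals $\nu$ for $i=\ell$ and is at most $\nu-\gamma$ for $i<\ell$. If $A$ misses a base play, its net value is at most
$$
\nu-2ad+\ell s_\ell\le\nu-ad<\nu-\gamma .\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

We use the following theorem on three-dimensional matching.

> **Fact 1 (Petrank 1994).** There is an $\varepsilon_0>0$ for which the following problem is NP-hard. The input consists of disjoint sets $Y_1,Y_2,Y_3$ of size $N$ and triples $E\subseteq Y_1\times Y_2\times Y_3$, with each element in at most three triples. Distinguish instances that have $N$ disjoint triples (YES) from instances in which every family of disjoint triples has size at most $(1-\varepsilon_0)N$ (NO).

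Let $\deg(v)$ be the number of triples containing $v$. We may assume $\deg(v)\ge1$ for all $v$, since otherwise the instance is not a YES instance.

**Step I: construction.** Number the ports $1,\dots,\ell$. A *junction* is a pair $(i,v)$ with $i\in[\ell]$ and $v\in Y_{\min\{i,3\}}$. Define
$$
\kappa_{i,v}=\begin{cases}1&\text{if }i\in Z_0,\\ \deg(v)-1&\text{if }i\in Z_1.\end{cases}
$$
Each triple gets its own copy of the plays $B\cup Z$. The *plays of junction* $(i,v)$ are the copies of port $i$ in the triples containing $v$, so each port copy belongs to exactly one junction.

There are three kinds of arms, and all costs not mentioned are infinite.

- Each triple has a copy of the switch arm, available at zero cost to its own plays.
- Each junction with $\kappa_{i,v}\ge1$ has an arm with deterministic capacity $\kappa_{i,v}$ and mean $(p_i+\gamma)/\alpha_i$. It is available at zero cost to the plays of that junction.
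- Each copy of port $i$ has a private arm with capacity $1$ and mean $(p_i-\gamma)/\alpha_i$, available to it at zero cost.

This family is simple, and each play has at most three available arms. Let
$$
V=|E|\,(\nu+p(Z))+\gamma\sum_{(i,v)}\kappa_{i,v}.
$$
The empty set has net value $0$, so $\nu\ge0$. Also $|E|\le3N$ and $\kappa_{i,v}\le2$. Therefore
$$
0<V\le N\,(3\nu+3p(Z)+2\ell\gamma).\tag{3}
$$

**Step II: the utility of a profile.** Fix a profile of finite cost. Call a triple *on* if its switch arm holds $B\cup Z_1$, *off* if it holds $B\cup Z_0$, and *broken* otherwise. Let $n_{i,v}$ count the plays of junction $(i,v)$ that are not on their switch arms. By the choice of $\kappa_{i,v}$, if no triple containing $v$ is broken, then
$$
n_{i,v}=\kappa_{i,v}\iff\text{exactly one triple containing $v$ is on.}\tag{4}
$$

At most $\kappa_{i,v}$ of these $n_{i,v}$ plays earn $p_i+\gamma$, and the others earn at most $p_i-\gamma$. Together they earn at most
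$$
n_{i,v}(p_i-\gamma)+2\gamma\min\{n_{i,v},\kappa_{i,v}\}=n_{i,v}p_i+\gamma\big(\kappa_{i,v}-|n_{i,v}-\kappa_{i,v}|\big).
$$
A switch arm holding $A$ earns at most $\nu+p(A\cap Z)$, and this bound drops by $\gamma$ if the triple is broken. Summing these bounds counts the price of each port copy once. Thus
$$
U(\boldsymbol a)\le V-\gamma\,\Xi,\qquad \Xi:=\#\{\text{broken triples}\}+\sum_{(i,v)}|n_{i,v}-\kappa_{i,v}| .\tag{5}
$$

**Step III: YES instances.** Turn on the $N$ disjoint triples and turn off the rest. Send every remaining port to its junction arm. By (4), each junction has exactly $\kappa_{i,v}$ such ports, so all of them are served. The utility is $V$, and no play is idle.

**Step IV: NO instances.** For $i\in\{1,2,3\}$, call $v\in Y_i$ *good* if none of its triples is broken and $n_{i,v}=\kappa_{i,v}$. Call it *bad* otherwise. There are at most $3\Xi$ bad elements, and they lie in at most $9\Xi$ triples.

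By (4), a good element lies in exactly one triple that is on. Hence the triples that are on and contain only good elements are pairwise disjoint. They cover every element of $Y_1$ that lies in no triple with a bad element, so there are at least $N-9\Xi$ of them. In a NO instance this forces $\Xi\ge\varepsilon_0N/9$. Combining this with (3) and (5) gives the stated gap. ∎

### A.3 Proof of Lemma 3

Suppose the first claim fails for some efficient learner and some polynomial horizon. Let $\bar U=\frac1T\sum_tU(\boldsymbol a^{(t)})$. Then $\mathbb E[\bar U]\ge\rho'U^*$ on all but finitely many instances with $U^*>0$. We solve the exceptions by exhaustive search.

On any other instance, simulate the learner. Accept if some profile it plays has utility greater than $\rho V$. We must be able to simulate and evaluate each arm in polynomial time. In the families constructed in this paper, the only ones to which the lemma is applied, each arm is available to a bounded number of plays, so a fixed finite table of the mechanism's probabilities suffices. (For other families, read the lemma with such polynomial-time access to $\Pi$ as a hypothesis.) We reject if the learner uses an unavailable arm, which has probability zero when $\mathbb E[\bar U]$ is finite.

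A NO instance is never accepted. On a YES instance, $\bar U\le U^*$ gives
$$
\rho'U^*\le\mathbb E[\bar U]\le\rho U^*+U^*\,\mathbb P[\bar U>\rho U^*].
$$
Since $U^*\ge V$, the instance is accepted with probability at least $\rho'-\rho$. Sampling the rational probabilities with fair coins lowers this by an arbitrarily small amount. Repetition then gives NP = RP, a contradiction.

For the second claim, suppose an efficient learner attains a ratio $\beta>\rho$ on the types of the family. Take $\rho'=(\beta+\rho)/2$. In a simple family, every positive $U^*$ is at least some constant $u_0>0$. Choose a polynomial horizon with
$$
C(KM)^CT^{-1/C}<(\beta-\rho')u_0 .
$$
Then $\mathrm{Reg}_T<(1-\rho')TU^*$ whenever $U^*>0$, contradicting the first claim. ∎

### A.4 Proof of Lemma 4

Under collision, $q_k(S,d)=\mathbf 1\{|S|\le d\}$. This is monotone, and every type crowds out every other.

Each of the other mechanisms gives the plays independent scores and serves the $d$ smallest. For proportional and equal sharing, the score is exponential with rate equal to the odds. For tiered service, it is the tier followed by a uniform tie-breaker. Removing competitors cannot worsen the rank of a play, so these mechanisms are monotone.

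A play with odds $w$ that faces $n\ge d$ plays with odds $w'$ is served with probability at most $dw/(w+(n-d+1)w')$, which tends to $0$. So every type crowds out every other under proportional and equal sharing. The same holds within one tier of tiered service. Unbounded weight ratios then provide the chains required by Definition 4. ∎

### A.5 Proof of Lemma 5

(a) Give each arm $K$ slots. Join play $k$ to slot $j$ of arm $m$ with weight $\alpha_k\mu_m\mathbb P[D_m\ge j]-c_{k,m}$. By the rearrangement inequality, $U_m(S)$ is the largest weight of a matching of $S$ into the slots of arm $m$. A maximum-weight matching therefore gives an optimal profile, with unmatched plays left idle.

(b) The dual of the linear program has $M+K$ variables. Its separation problem is to maximize $U_m(S)-\sum_{k\in S}\pi_k$ over $S$, for given prices $\pi_k$.

With $r$ types, enumerate the at most $(K+1)^r$ vectors of type counts. For each vector, take within each type the plays with the smallest $c_{k,m}+\pi_k$. For collision and equal sharing, $q_k(S,d)$ depends only on $|S|$ and $d$, so it suffices to enumerate $|S|$ and sort the plays. Given this separation routine, the ellipsoid method finds an optimal primal solution of polynomial support in polynomial time (Grötschel et al. 1988). Its value is at least $U^*$.

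Let $Y_{k,m}=\max\{u_{k,m}(\widetilde S_m),0\}$ if $k\in\widetilde S_m$, and $Y_{k,m}=0$ otherwise. The final set on arm $m$ is a subset of $\widetilde S_m$. By monotonicity, $U(\boldsymbol a)\ge\sum_k\max_mY_{k,m}$.

For $t\ge0$, the constraint for play $k$ gives $y:=\sum_m\mathbb P[Y_{k,m}>t]\le1$. By independence across arms,
$$
\mathbb P\big[\max_mY_{k,m}>t\big]\ge1-e^{-y}\ge(1-1/e)\,y .
$$
Integrating over $t$ and summing over $k$ gives
$$
\mathbb E[U(\boldsymbol a)]\ge(1-1/e)\sum_{m,S}x_{m,S}U_m(S)\ge(1-1/e)\,U^*.\qquad\blacksquare
$$

### A.6 Proof of Theorem 1

If $\Pi$ is priority, Lemma 5(a) and Theorem 3 give an efficient learner that attains ratio $1$. Otherwise, Lemmas 1 and 2 give a simple family with gap $\rho<1$ and at most three available arms per play. Lemma 3, with $\rho'=(1+\rho)/2$, gives $\beta^*(\Pi)\le\rho$ and the regret bound with $\varepsilon=(1-\rho)/2$. ∎

### A.7 Proof of Theorem 2

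We use the following form of the hardness of maximum coverage.

> **Fact 2 (Feige 1998, as stated by Kapralov et al. 2013, Section 2).** For all $c_0,\xi>0$ there are constants $r,s$ for which the following problem is NP-hard. The input consists of $N$ groups, each containing $r$ subsets of size $s$ of a universe $\Omega$. Distinguish these cases:
>
> - YES: some choice of one set from each group partitions $\Omega$.
> - NO: any $\ell\le c_0N$ sets cover at most $\big(1-(1-1/N)^\ell+\xi\big)|\Omega|$ elements.

Take $\xi=\varepsilon/3$ and $c_0=\ln(1/\xi)$. The NO bound then holds for every $\ell$, because it is at least $|\Omega|$ when $\ell>c_0N$. We may assume $|\Omega|=Ns$, as otherwise the instance is not a YES instance. We may also assume $(1-1/N)^N\ge1/e-\xi$, since instances with bounded $N$ can be solved directly. Write the sets as $C_{i,b}$, with $i\in[N]$ and $b\in\mathbb Z_r$.

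**Step I: scales.** Let $\eta=\xi/(3r)$. Take types $\theta_1,\dots,\theta_r$ with weights $a_1,\dots,a_r$ as in Definition 4. Put $n_1=1$. Choose integers $n_2,\dots,n_r$ successively, each so large that:

1. $\sum_{j'<j}a_{j'}n_{j'}\le\eta\,a_jn_j$;
2. for each $j'<j$, a play of type $\theta_{j'}$ that competes with $\lceil\eta n_j\rceil$ plays of type $\theta_j$ at capacity $sn_{j'}$ is served with probability at most $\eta$.

These are constants that depend only on $\Pi$ and $\varepsilon$.

**Step II: construction.** Create one arm for each pair $(i,b)$. Every arm has the value function
$$
F(S)=\sum_{j=1}^r\frac{g_{sn_j}(S)}{a_jn_j}.\tag{6}
$$
For each $j\in[r]$ and $v\in\Omega$, create a *block* of $n_j$ plays of type $\theta_j$. Arm $(i,b)$ has cost zero for this block if $v\in C_{i,b+j}$, with the second index taken modulo $r$. Otherwise its cost is infinite. This family is simple. Let $V=Nrs$.

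**Step III: YES instances.** Suppose the sets $C_{i,b_i}$ partition $\Omega$. Give arm $(i,b)$ all $s$ blocks of type $\theta_j$ to which it is available, where $j$ is determined by $b+j\equiv b_i\pmod r$. Every block is assigned exactly once. The arm holds $sn_j$ plays of type $\theta_j$, so the $j$-th term of (6) equals $s$. Hence $U^*\ge V$.

**Step IV: each arm profits from only one type.** In any profile of finite cost, a given arm holds $x_jn_j$ plays of type $\theta_j$, where $0\le x_j\le s$. Define its *label* $J$ as the largest $j$ with $x_j\ge\eta$, and let $J=1$ if there is none. Split the $j$-th term of (6) according to the types of the served plays.

- Types $\theta_{j'}$ with $j'<j$ contribute at most $\eta s$, by condition 1.
- Types $\theta_{j'}$ with $j'>j$ contribute at most $\eta s$. Indeed, at most $sn_j$ plays are served, and each such play weighs at most $\eta a_j$.
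- Type $\theta_j$ contributes $x_j$ times its service probability. If $j>J$, this is less than $\eta$. If $j<J$, the arm holds at least $\lceil\eta n_J\rceil$ plays of type $\theta_J$, so condition 2 and monotonicity bound it by $\eta s$. If $j=J$, it is at most $x_J$.

Summing over $j$ gives
$$
F(S)\le x_J+3r\eta s=x_J+\xi s.\tag{7}
$$

**Step V: NO instances.** Let $\ell_j$ be the number of arms with label $j$, so that $\sum_j\ell_j=Nr$. The plays of type $\theta_j$ on these arms come from blocks indexed by the union of the corresponding $\ell_j$ sets $C_{i,b+j}$. The sum of $x_j$ over these arms is therefore at most the size of that union. By (7) and the concavity of $\ell\mapsto1-(1-1/N)^\ell$,
$$
\begin{aligned}
U(\boldsymbol a)&\le\sum_{j=1}^rNs\big(1-(1-1/N)^{\ell_j}+\xi\big)+\xi V\\
&\le\big(1-(1-1/N)^N+2\xi\big)V\le(1-1/e+\varepsilon)V .
\end{aligned}
$$
This proves the gap. Applying Lemma 3 and letting $\varepsilon\to0$ gives the bound on $\beta^*(\Pi)$. ∎

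### A.8 Proof of Theorem 3

Write $\bar g_m(S)=\mathbb E[g_{D_m}(S)]$. All estimates below are those at the start of round $t$.

**Step I: confidence bounds.** Let $\mathcal E_t$ be the event that

- $|\widehat g_m(S)-\bar g_m(S)|\le\lambda_m\alpha(S)$ for all $m$ and $S$, and
- $|\widehat\mu_m-\mu_m|\le\epsilon_m$ for all $m$ with $\widetilde n_m\ge1$.

The successive capacities observed on an arm are i.i.d., and so are its recorded rewards. The value $g_d(S)$ lies in $[0,\alpha(S)]$ and depends on $S$ only through its type counts, which take at most $Q$ values. Hoeffding's inequality, the subgaussian tail bound and a union bound over sample sizes give
$$
\mathbb P[\mathcal E_t^c]\le2MT(Q+1)e^{-\Lambda}\le1/T .
$$

**Step II: one round.** For a profile of finite cost,
$$
\mathrm{UCB}(\boldsymbol a)-U(\boldsymbol a)=\sum_m\Big[(\bar\mu_m-\mu_m)\bar g_m(S_m)+\bar\mu_m\big(\widehat g_m(S_m)-\bar g_m(S_m)\big)+\mu_{\max}\lambda_m\alpha(S_m)\Big].
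$$
This difference is always at most $2\mu_{\max}W$. Put $w_m=\min\{\mu_{\max},2\epsilon_m\}$. On $\mathcal E_t$, the difference lies between $0$ and
$$
\Gamma_t(\boldsymbol a):=\sum_m\big[w_m\bar g_m(S_m)+2\mu_{\max}\lambda_m\alpha(S_m)\big].
$$
Given the history, the expected index of the oracle's output is at least $\beta\max_{\boldsymbol a}\mathrm{UCB}(\boldsymbol a)$. This is always nonnegative, and on $\mathcal E_t$ it is at least $\beta U^*$. Since $U^*\le\mu_{\max}W$,
$$
\mathrm{Reg}^\beta_T\le3\mu_{\max}W+\mathbb E\sum_{t=1}^T\Gamma_t(\boldsymbol a^{(t)}).\tag{8}
$$

**Step III: summation.** Given the history and the profile, $\bar g_m(S_m)$ is at most $\alpha(S_m)$ times the probability that arm $m$ serves a play. In (8) we may therefore replace $w_m\bar g_m(S_m)$ by $w_m\alpha(S_m)\mathbf 1\{\text{arm }m\text{ serves a play}\}$. Each of the two terms of $\Gamma_t$ is now charged only in rounds that increase its own counter, $\widetilde n_m$ or $n_m$.

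Charges made while a counter is zero total at most $3M\mu_{\max}W$.

For the remaining charges, fix an arm and one of its counters. Let $y_i\in(0,W]$ be the value of $\alpha(S_m)$ in the round that raises the counter from $i$ to $i+1$. Let $Y_i=y_1+\dots+y_i$, so that $Y_i\le iW$. Then
$$
\frac{y_i}{\sqrt i}\le\sqrt W\,\frac{y_i}{\sqrt{Y_i}}\le2\sqrt W\big(\sqrt{Y_i}-\sqrt{Y_{i-1}}\big).
$$
The final values of $Y_i$ sum to at most $WT$ over the arms. By Cauchy–Schwarz, the sum of $y_i/\sqrt i$ over all $i\ge1$ and all arms is at most $2W\sqrt{MT}$. The remaining charges are thus at most
$$
\Big(2\sigma\sqrt{2\Lambda}+2\mu_{\max}\sqrt{\Lambda/2}\Big)\cdot2W\sqrt{MT}\le3(2\sigma+\mu_{\max})W\sqrt{MT\Lambda}.
$$
Substituting into (8) proves the theorem. ∎

### A.9 Proof of Corollary 1

Theorem 2 gives $\beta^*(\Pi)\le1-1/e$. Lemma 5(b) and Theorem 3 give the reverse inequality.

It remains to check that the four mechanisms have efficiently computable service probabilities. For collision, equal sharing and tiered service, these are explicit functions of the type counts. For proportional sharing with $r$ types, dynamic programming over the at most $(K+1)^r$ count vectors of the plays drawn so far computes them in polynomial time. ∎
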